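# The Burn-in Cost of Non-Linear Ridge Bandits on Arbitrary Finite Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ridge bandits, in which action $x$ has mean reward $f(\langle x,\theta\rangle)$ for a known increasing link $f$ that may be flat near the origin. The main cost in this model is the *burn-in*: the number of rounds needed to find an action that has constant overlap with $\theta$. It has been studied in detail when every unit vector can be played, and Rajaraman, Han, Jiao and Ramchandran asked what happens on discrete action sets. We determine the worst-case burn-in cost over all sets of $K$ unit vectors in $\mathbb R^d$ that contain $\theta$. The answer holds up to logarithmic factors, for every $K\ge d$ and a broad class of increasing links, and it also yields the minimax regret. For the link $\operatorname{sign}(z)|z|^p$ with $p\ge 3/2$, the cost is $\tilde\Theta(\min\{K,\ d^p\log K,\ d^{p+1/2}\})$. For $p\ge2$, the hardest action sets are therefore $\sqrt d$ times more expensive than the unit ball. The upper bound is attained by a polynomial-time algorithm that combines gradient steps with optimal designs on a moving spherical cap. The lower bound comes from a compression argument.

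## 1 Introduction

A ridge bandit is a generalized linear bandit whose link need not have a derivative bounded away from zero. It is one of the simplest models of exploration with non-linear rewards. In high dimension, an uninformed action has overlap about $d^{-1/2}$ with the unknown parameter $\theta$. If the link is flat at that scale, such an action reveals almost nothing, and the learner suffers linear regret for a long initial period. Once it holds an action with constant overlap, the problem behaves like a linear bandit.

The sharp results on this burn-in period concern the unit ball [8, 11, 14, 15]. There, a link that grows like $|z|^p$ with $p\ge2$ has burn-in cost $\tilde\Theta(d^p)$, while non-adaptive exploration needs about $d^{p+1}$ rounds. The fast algorithms normalize their current estimate of $\theta$ and play perturbations of it. This is impossible when actions come from a fixed catalogue.

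Rajaraman et al. [15, Section 4.2] considered finite action sets. They showed that $\tilde\Omega(d^p)$ rounds can still be necessary once there are $K\gtrsim d^p$ actions. They left the following question open: *what is the burn-in cost on a discrete action set, and which algorithm attains it?*

We answer this question in the minimax sense, for action sets that contain $\theta$. Our contributions are as follows.

- **A matching pair of bounds.** Let $g(z)$ describe the slope of the link at overlap $z$ (Assumption 1), and let $s=\min\{d,\lceil\log K\rceil\}$. The worst-case burn-in cost is $\tilde\Theta(\min\{K,B\})$, where
$$
B=\max_{1\le j\le s}\ \frac{j\,d}{g\big(\max\{j/d,\ d^{-1/2}\}\big)^2}. \tag{1}
$$
The minimax regret is $\tilde\Theta\big(\min\{T,\ \min\{K,B\}+\sqrt{sdT}\}\big)$.

- **An algorithm for every action set.** It needs no convexity, symmetry or eigenvalue condition on the set, and it runs in time polynomial in $K$, $d$ and $T$.

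- **A stronger lower bound.** For $p\ge2$ we raise the known bound from $d^p$ to $d^{p+1/2}$. The hard sets have intermediate size, $\exp(\Theta(\sqrt d))$. This bound does not use monotonicity, so it also applies to bandit phase retrieval.

**Table 1.** Burn-in cost when the number of actions is unrestricted. In the last column, $1/d\le\kappa\le1$.

| Action set | Result | $\operatorname{sign}(z)\lvert z\rvert^p/p$, $p\ge2$ | $\kappa z+(1-\kappa)z^3/3$ |
|---|---|---|---|
| Unit ball | [15] | $\tilde\Theta(d^p)$ | $\tilde O(d^2/\kappa)$ |
| Worst case | [15] | $\tilde\Omega(d^p)$ | – |
| Any | Fixed design with least squares | $\tilde O(d^{p+1})$ | $\tilde O(d^2/\kappa^2)$ |
| Worst case | **This work** | $\tilde\Theta(d^{p+1/2})$ | $\tilde\Theta(d^2/\kappa^{3/2})$ |

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $a\vee b=\max\{a,b\}$. The *overlap* of $x$ is $\langle x,\theta\rangle$. The symbol $\mathbb E_t$ denotes expectation given everything that precedes the draw of action $x_t$. Implicit constants, the exponents of the logarithms hidden by $\tilde O,\tilde\Omega,\tilde\Theta$, and the rates in $o(1)$ as $d\to\infty$ depend only on the constant $c$ in Assumption 1. Throughout, $d$ exceeds a threshold that depends only on $c$.

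### 2.1 Problem Setting

**Ridge bandits.** The learner knows a link $f:[-1,1]\to\mathbb R$ and a set $\mathcal A$ of at most $K$ unit vectors in $\mathbb R^d$, where $K\ge d$ may be arbitrarily large. The parameter $\theta\in\mathcal A$ is unknown. In round $t$ the learner plays $x_t\in\mathcal A$ and observes
$$
y_t=f(\langle x_t,\theta\rangle)+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\ \text{independently}.
$$
Its regret after $T\ge2$ rounds is $\mathrm{Regret}_T=\sum_{t=1}^T[f(1)-f(\langle x_t,\theta\rangle)]$.

The *burn-in cost* $N^*$ is the least $n$ with the following property. For every such $\mathcal A$, some learner uses $n$ rounds and, for every $\theta\in\mathcal A$, outputs an action of overlap at least $1/2$ with probability at least $3/4$. The *minimax regret* is
$$
R_T^*=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \max_{\theta\in\mathcal A}\ \mathbb E\,\mathrm{Regret}_T .
$$

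**Link functions.** We describe a link through its secant slopes.

**Assumption 1 (Slope profile).** There are a constant $c\in(0,1]$ and a non-decreasing function $g:[0,\infty)\to[0,1]$ with $g(1)=1$ such that, for all $-1\le a<b\le1$ and $z\ge0$:

- (a) $|f(b)-f(a)|\le g(|a|\vee|b|)\,(b-a)$;
- (b) $f(b)-f(a)\ge c\,g(|a|\vee|b|)\,(b-a)$;
- (c) $g(z/2)\ge c\,g(z)$.

The link may depend on $d$, and $g(0)$ may be zero. Put $q=\log_2(1/c)$. Iterating (c) gives
$$
g(az)\ge c\,a^q g(z)\qquad(0<a\le1). \tag{2}
$$
Write $\sigma_j=\max\{j/d,d^{-1/2}\}$, so that $B=\max_{j\le s}jd/g(\sigma_j)^2$, the maximum being over integers. By (2),
$$
sd\le B\le c^{-2}d^{2+q}. \tag{3}
$$

**Designs and least squares.** A *design* on a non-empty set $\mathcal S\subseteq\mathcal A$ is a distribution $\pi$ on $\mathcal S$ such that
$$
\langle x,v\rangle^2\le 2d\ \mathbb E_{x'\sim\pi}\langle x',v\rangle^2\qquad\text{for all }x\in\mathcal S,\ v\in\mathbb R^d. \tag{4}
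$$
One always exists and can be computed in polynomial time (Lemma 6). The *least-squares estimate* from a block of $n$ rounds minimizes $\sum_t(y_t-f(\langle x_t,\theta'\rangle))^2$ over $\theta'$ in a fixed maximal $1/n$-separated subset of $\mathcal A$.

### 2.2 Challenges of Exploring a Fixed Action Set

The following heuristic explains (1). After gathering $j$ nats of information, a learner knows a direction of overlap about $\sqrt{j/d}$. On the ball it can play that direction. In a random set of $e^{O(j)}$ unit vectors, the best available actions have inner product only about $\sqrt{j/d}$ with that direction. Their overlap with $\theta$ is then about $j/d$, which beats a random action only when $j>\sqrt d$. At overlap $z$, one more nat costs about $d/g(z)^2$ rounds.

Both halves of this picture need an argument. For the upper bound, the learner must find actions that lie on the steep part of the link and also span the directions still in doubt, without knowing their overlaps. For the lower bound, a learner *can* find a few actions with overlap far above $j/d$, so we must show that these few are of little use.

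## 3 Main Results

### 3.1 Algorithm: Cap-Climb

In Algorithm 1, $C$ is a sufficiently large constant depending on $c$. Play stops when the horizon is reached.

> **Algorithm 1: Cap-Climb** (failure probability $\delta\le1/2$)
>
> *Phase I: pilot search.*
> 1. If $K\le B$, let $\mathcal C=\mathcal A$. Otherwise, let $\mathcal C$ collect the outputs of $\lceil\log_2(2/\delta)\rceil$ independent runs of Climb.
> 2. Play each $x\in\mathcal C$ for $\lceil C\log(|\mathcal C|/\delta)\rceil$ rounds. Let $\hat\theta_0$ have the largest average reward.
>
> *Phase II: local refinement.* For $i=0,1,\dots$, with $r_i=2^{-i-1}$:
>
> 3. Play $n_i=\lceil Csd\log(T)/r_i^4\rceil$ independent draws from a design on $\{x\in\mathcal A:\|x-\hat\theta_i\|\le r_i\}$.
> 4. Let $\hat\theta_{i+1}$ be the least-squares estimate from these rounds.

> **Subroutine Climb**
>
> Set $w=0$, $n=\lceil B\log^2d\rceil$, $\phi_\ell=2^\ell/\sqrt d$ and $\eta_\ell=\sqrt{\phi_\ell/(48n)}$. Run epochs $\ell=0,1,\dots$, up to and including the first with $\phi_\ell>1/2$. Each epoch has $n$ rounds. In round $t$ of epoch $\ell$:
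> 1. Let $\mathcal A_t=\mathcal A$ if $\ell=0$, and $\mathcal A_t=\{x\in\mathcal A:\langle x,w_t\rangle\ge\phi_\ell/4\}$ otherwise.
> 2. Draw $x_t$ from a design on $\mathcal A_t$, or arbitrarily if $\mathcal A_t$ is empty. Observe $y_t$.
> 3. Let $w_{t+1}$ be the projection of $w_t+\eta_\ell\big(y_t-f(\langle x_t,w_t\rangle)\big)x_t$ onto the unit ball.
>
> The iterate carries over between epochs. Output the least-squares estimate of every epoch.

**Pilot search phase.** Step 3 of Climb is the GLMtron update [3, 9]. It makes progress in proportion to the secant slope of $f$ between the predicted and true overlaps of the action played. Every action in the cap $\mathcal A_t$ has a large *predicted* overlap, so this secant is steep whatever the true overlap is. Meanwhile, the progress made so far keeps $\theta$ inside the cap. A design on the cap therefore detects the error $\theta-w_t$.

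**Local refinement phase.** Near $\theta$ the slope of the link is bounded below, and successive elimination works as in a linear bandit.

### 3.2 Burn-in and Regret Bounds

**Theorem 1 (Upper bound).** *Under Assumption 1, Phase I lasts at most $\min\{K,B\}\operatorname{polylog}(d/\delta)$ rounds, and $\langle\hat\theta_0,\theta\rangle\ge7/8$ with probability at least $1-\delta$. With $\delta=1/T$,*
$$
\mathbb E\,\mathrm{Regret}_T=\tilde O\Big(\min\big\{T,\ \min\{K,B\}+\sqrt{sdT}\big\}\Big).
$$

**Theorem 2 (Lower bound).** *For every link satisfying Assumption 1, every $K\ge d$ and every $T\ge2$,*
$$
N^*=\tilde\Omega\big(\min\{K,B\}\big),\qquad R_T^*=\tilde\Omega\Big(\min\big\{T,\ \min\{K,B\}+\sqrt{sdT}\big\}\Big).
$$
*The bound on $N^*$ holds without Assumption 1(b).*

The hidden factors are polylogarithmic in $d$ for the burn-in cost and in $dT$ for the regret. They do not depend on $K$.

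**Discussion of Theorems 1 and 2.** Up to a logarithmic factor,
$$
B\asymp d^2\int_0^{s/d}\frac{\mathrm dz}{g(z\vee d^{-1/2})^2}.
$$
For our links, the upper bound of [15] on the ball is the same integral over a range of constant length, with $\mathrm d(z^2)$ in place of $\mathrm dz$. Three examples show the effect of this change.

*Power links.* For $f(z)=\operatorname{sign}(z)|z|^p/p$ with $p\ge1$, take $g(z)=z^{p-1}$ on $[0,1]$. If $p\ge3/2$, then
$$
N^*=\tilde\Theta\big(\min\{K,\ d^p\log K,\ d^{p+1/2}\}\big).
$$
For unrestricted $K$ and any $p\ge1$,
$$
N^*=\tilde\Theta\big(d^{\max\{2,\,p+1/2\}}\big),\qquad R_T^*=\tilde\Theta\big(\min\{T,\ d^{p+1/2}+d\sqrt T\}\big).
$$

*Generalized linear bandits with a small slope.* For $f(z)=\kappa z+(1-\kappa)z^3/3$, take $g(z)=\kappa+(1-\kappa)z^2$ on $[0,1]$ and $c=1/4$. For $\kappa\ge1/d$ and unrestricted $K$, the maximum in (1) is attained at $j\asymp d\sqrt\kappa$. Hence $N^*=\tilde\Theta(d^2\kappa^{-3/2})$.

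*Phase retrieval.* The even link $f(z)=z^2/2$ satisfies (a) and (c). Some fixed action set therefore requires $\tilde\Omega(d^{5/2})$ rounds, whereas $\tilde O(d^2)$ suffice on the ball [11].

**Remark 1.** The upper bound relies on $\theta\in\mathcal A$, which is automatic on the sphere, and on the monotonicity of $f$. The two theorems match in the worst case over sets of a given size. Particular sets, such as the sphere, can be easier.

### 3.3 Regret Analysis

The theorems follow from three lemmas, proved in the appendix.

**Convergence of the pilot.** We track the potential $\Psi_t=1-\|\theta-w_t\|^2$. In each epoch its guaranteed level doubles, at least until that level is of order $s/d$. In the first epoch where doubling fails, the predicted overlaps must have been accurate. The actions of that epoch then do lie on the steep part of the link, and least squares locates $\theta$.

**Lemma 1 (Pilot candidate).** *With probability at least $1/2$, one run of Climb outputs a list that contains an action of overlap at least $1-c/16$.*

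**Regret after the pilot.**

**Lemma 2 (Local regret).** *If $\langle\hat\theta_0,\theta\rangle\ge7/8$, then Phase II has expected regret $O(\sqrt{sdT\log T})$.*

**A hard action set.** Take $e^j$ random unit vectors. We show that a record of $j/8$ nats suffices to forecast the mean of every reward that the learner observes, unless the record itself points to a direction unusually close to $\theta$. A change of measure shows that this exception is unlikely.

**Lemma 3 (Hard action set).** *Let $f$ satisfy Assumption 1(a) for some non-decreasing $g:[0,\infty)\to[0,1]$. Let $n,j$ be positive integers and put $\lambda=\log(dn)$. Suppose that*
$$
128\lambda\le j\le\frac d{100},\qquad n\,g\big(300\sqrt\lambda\,\sigma_j\big)^2\le\frac{jd}{30000\,\lambda}. \tag{5}
$$
*Then there is a set $\mathcal A$ of at most $e^j$ unit vectors with the following property. For every learner and $\theta$ uniform on $\mathcal A$, with probability at least $3/4$ all of $x_1,\dots,x_{n+1}$ have overlap less than $1/2$.*

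## 4 Conclusion

We determined the minimax burn-in cost and regret of monotone ridge bandits on action sets of any given size that contain the parameter, up to logarithmic factors. The geometry of the ball is responsible for a polynomial part of the known speed-up over non-adaptive exploration, and the remaining part is available on every such set. Three questions remain: a matching upper bound for even links, action sets that contain only an approximation of $\theta$, and a characterization for each individual action set.

## A Related Works

**Ridge bandits.** Lattimore and Hao [11] showed that adaptive exploration speeds up bandit phase retrieval on the ball, and Huang et al. [8] treated polynomial rewards. The closest work is that of Rajaraman et al. [15]. They isolated the burn-in cost, bounded it for general links, and showed that optimistic algorithms and algorithms based on regression oracles can be suboptimal. Their Theorem 12 is the finite-action lower bound quoted above; our argument for small sets in Appendix F recovers a bound of the same kind. Rajaraman and Han [14] analyze stochastic gradient descent for single-index bandits, using actions that perturb the current iterate.

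**Generalized linear bandits.** Confidence-based algorithms handle arbitrary action sets [1, 7, 16]. Their standard guarantees depend on the smallest slope $\kappa$ of the link and give a burn-in of order $d^2/\kappa^2$. Self-concordance reduces this dependence for logistic links [6], but it is unavailable when the slope vanishes.

**Techniques.** Our update rule comes from [3, 9], and our designs from [10]. Restricting queries by the current iterate is familiar from margin-based active learning [4]. The lower bound adapts two ideas to bandit feedback: describing a predictor by its mistakes [13], and controlling an adaptive procedure through a short description of its transcript [5].

## B Proof of Lemma 1

Put $\varepsilon_0=c/16$, and call $\theta'\in\mathcal A$ *far* if $\langle\theta',\theta\rangle<1-\varepsilon_0$. Define
$$
b_t(\theta')=\langle x_t,\theta-\theta'\rangle,\qquad \Delta_t(\theta')=f(\langle x_t,\theta\rangle)-f(\langle x_t,\theta'\rangle).
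$$
If $\theta\in\mathcal A_t$, then (4) with $x=\theta$ gives
$$
\mathbb E_t\,b_t(\theta')^2\ge\varepsilon_0^2/(2d)\qquad\text{for every far }\theta'. \tag{6}
$$
By (3), $\log n=O(\log d)$, and there are $O(\log d)$ epochs. By Lemma 4 below, with probability $1-o(1)$ the estimate of every epoch has $\sum_t\mathbb E_t\Delta_t^2=O(s\log d)$. It therefore suffices to find, with probability $1-o(1)$, one epoch in which
$$
\sum_t\mathbb E_t\,\Delta_t(\theta')^2=\Omega\big(n\,g(\sigma_s)^2/d\big)=\Omega(s\log^2d)\qquad\text{for every far }\theta'. \tag{7}
$$

**Case 1: $s\le8\sqrt d$.** We use epoch $0$, in which $\theta\in\mathcal A_t=\mathcal A$. Let $\beta=\varepsilon_0/(4\sqrt d)$. If $|\langle x_t,\theta\rangle|\vee|\langle x_t,\theta'\rangle|\ge\beta$, then $|\Delta_t|\ge cg(\beta)|b_t|$. Otherwise $b_t^2\le4\beta^2$. In both cases,
$$
\Delta_t^2\ge c^2g(\beta)^2\big(b_t^2-\varepsilon_0^2/(4d)\big).
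$$
Since $\sigma_s\le8/\sqrt d$, (2) and (6) give (7).

**Case 2: $s>8\sqrt d$.** Write $\sigma=\sigma_s=s/d$, and define
$$
e_t=\langle x_t,\theta-w_t\rangle,\qquad D_t=f(\langle x_t,\theta\rangle)-f(\langle x_t,w_t\rangle),\qquad \Psi_t=1-\|\theta-w_t\|^2 .
$$
Note that $|D_t|\le|e_t|\le2$. Within epoch $\ell$, abbreviate $\phi=\phi_\ell$ and $\eta=\eta_\ell$, and set
$$
z=\min\{\phi,\sigma\},\qquad \gamma=d\sqrt{\frac{z\log d}{n}},\qquad \tau=\frac{\mathbf 1\{\ell=0\}}{32\sqrt d}.
$$

*Step 1: the secants are steep.* Take $j=\lceil zd\rceil\le s$ in (1). Since $\sigma_j\le2z$, we get $B\ge c^2zd^2/g(z)^2$. Hence
$$
\gamma\le \frac{g(z)}{c\sqrt{\log d}}\le c\,g(\phi/64)
$$
for large $d$.

If $\ell\ge1$ and $\mathcal A_t$ is non-empty, then $\langle x_t,w_t\rangle\ge\phi/4$, so $D_te_t\ge\gamma e_t^2$ by Assumption 1(b). If $\ell=0$ and $|e_t|\ge\tau$, then the true or the predicted overlap has magnitude at least $\tau/2=\phi/64$, and the same inequality holds. Finally, $D_te_t\ge0$ always. Thus, whenever $\theta\in\mathcal A_t$,
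$$
D_te_t\ge\gamma(e_t^2-\tau^2). \tag{8}
$$

*Step 2: concentration.* We use the $\chi^2$ tail bound, Lemma 7 and a union bound. With probability $1-o(1)$, the following hold for every epoch and every interval $I$ of rounds inside it:
$$
\sum_t\xi_t^2\le2n,\qquad
-\sum_{t\in I}\xi_te_t\le\frac\gamma2\sum_{t\in I}e_t^2+\frac{O(\log d)}\gamma,\qquad
\sum_t\mathbb E_te_t^2\le2\sum_te_t^2+O(\log d). \tag{9}
$$
Sums without a range run over the epoch. We work on this event from now on.

*Step 3: progress of the potential.* Projection onto the unit ball does not increase the distance to $\theta$, so
$$
\Psi_{t+1}-\Psi_t\ge2\eta(D_t+\xi_t)e_t-\eta^2(D_t+\xi_t)^2 .
$$
Over an epoch, the subtracted terms sum to at most $12n\eta^2=\phi/4$. Moreover,
$$
\frac{\eta\log d}{\gamma}=O\Big(\frac{\phi\sqrt{\log d}}{d\sqrt{\phi z}}\Big)=o(\phi),
$$
because $d\sqrt{\phi z}\ge\sqrt d$. Combining this with (8) and (9), if $\theta\in\mathcal A_t$ for all $t_1\le t<t_2$, then
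$$
\Psi_{t_2}-\Psi_{t_1}\ge\eta\gamma\Big(\sum_{t_1\le t<t_2}e_t^2-2n\tau^2\Big)-\frac\phi2 . \tag{10}
$$

*Step 4: the first epoch that fails to double.* Let $\ell$ be the first epoch that ends with $\Psi<2\phi_\ell$. It exists because $\Psi\le1$ and the last epoch has $\phi_\ell>1/2$.

We claim that $\theta\in\mathcal A_t$ throughout this epoch. This is immediate if $\ell=0$. If $\ell\ge1$, the epoch starts with $\Psi\ge\phi$. Since $\Psi_t\le2\langle\theta,w_t\rangle$, the inequality $\Psi_t\ge\phi/2$ implies $\theta\in\mathcal A_t$. The claim follows by induction on $t$, using (10) with $\tau=0$.

The epoch starts with $\Psi\ge0$, so the potential rises by less than $2\phi$. By (10),
$$
\sum_te_t^2\le2n\tau^2+\frac{3\phi}{\eta\gamma}=2n\tau^2+\frac{3n}d\sqrt{\frac{48\phi}{z\log d}} .
$$
Using (9) and $n\ge d\log^2d$, we obtain
$$
\bar e:=\frac1n\sum_t\mathbb E_te_t^2\le\frac1d\Big(\frac1{256}+o(1)\sqrt{\phi/z}\Big). \tag{11}
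$$

*Step 5: this epoch has $\phi\ge\sigma/8$.* Suppose otherwise. Then $z=\phi<1/8$, and (11) gives a round $t$ with $\mathbb E_te_t^2<1/(32d)$. On the other hand, (4) and $\|w_t\|\le1$ imply
$$
\mathbb E_te_t^2\ge\frac{(1-\langle\theta,w_t\rangle)^2}{2d}\ge\frac{(1-\Psi_t)^2}{8d}.
$$
Hence $\Psi_t>1/2$. We also have $\eta\gamma n\tau^2=O(\sqrt{\log d/d})$. By (10), the epoch ends with
$$
\Psi\ge1/2-\phi/2-o(1)>2\phi,
$$
which contradicts the choice of $\ell$. So $\phi\ge\sigma/8>\phi_0$, and in particular $\ell\ge1$. As $z\ge\sigma/8$, (11) now gives $\bar e\le\phi/(\sigma d)$.

*Step 6: this epoch separates $\theta$ from every far $\theta'$.* Let $\beta=\varepsilon_0\sigma/128$, so that $\beta\le\phi/8$. As in Case 1, $|\Delta_t|\ge cg(\beta)|b_t|$ unless $|\langle x_t,\theta\rangle|$ and $|\langle x_t,\theta'\rangle|$ are both below $\beta$. In that event $|b_t|\le2\beta$ and $|e_t|\ge\phi/4-\beta\ge\phi/8$. Therefore, in all cases,
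$$
\Delta_t^2\ge c^2g(\beta)^2\Big(b_t^2-\frac{256\beta^2}{\phi^2}\,e_t^2\Big).
$$
By Step 5,
$$
\frac{256\beta^2\bar e}{\phi^2}\le\frac{2048\beta^2}{\sigma^2d}=\frac{\varepsilon_0^2}{8d}.
$$
Together with (6), this yields $\sum_t\mathbb E_t\Delta_t^2\ge c^2g(\beta)^2n\varepsilon_0^2/(4d)$. By (2), this is (7). ∎

### B.1 Proofs of Technical Lemmas

**Lemma 4 (Least squares).** *For a block of $n$ adaptively chosen rounds, put $V(\theta')=\sum_t\mathbb E_t\Delta_t(\theta')^2$. With probability at least $1-\delta$, the least-squares estimate satisfies*
$$
V(\hat\theta)=O\big(s\log(3n)+\log(1/\delta)\big).
$$

*Proof.* By a volume comparison, the separated set $\mathcal N$ has at most $\min\{K,(3n)^d\}\le(3n)^s$ elements. Let $u=\log(3|\mathcal N|/\delta)$.

The squared loss of $\theta'$ exceeds that of $\theta$ by $L(\theta')=\sum_t(\Delta_t^2+2\Delta_t\xi_t)$. Apply Lemma 7(i) with $\gamma=1/2$ to both signs, and apply Lemma 7(ii). With probability at least $1-\delta$, every $\theta'\in\mathcal N$ satisfies
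$$
\tfrac12\sum_t\Delta_t^2-4u\le L(\theta')\le\tfrac32\sum_t\Delta_t^2+4u,\qquad V(\theta')\le2\sum_t\Delta_t^2+8u .
$$
Since $f$ is $1$-Lipschitz, the point of $\mathcal N$ nearest to $\theta$ has $\sum_t\Delta_t^2\le1$. Thus $\sum_t\Delta_t(\hat\theta)^2\le3+16u$, and $V(\hat\theta)\le6+40u$. ∎

## C Proof of Lemma 2

We show by induction that $\|\hat\theta_i-\theta\|\le r_i$ with high probability. For $i=0$ this is the hypothesis.

Suppose it holds for $i$. Every action $x$ of stage $i$ then satisfies
$$
1-\langle x,\theta\rangle=\tfrac12\|x-\theta\|^2\le2r_i^2\le\tfrac12 .
$$
Each round of the stage therefore has regret at most $2r_i^2$. Also $|\Delta_t(\theta')|\ge cg(1/2)|b_t(\theta')|\ge c^2|b_t(\theta')|$ for every $\theta'\in\mathcal A$. Since $\theta$ belongs to the set that carries the design, (4) gives
$$
V(\theta')\ge\frac{n_ic^4(1-\langle\theta,\theta'\rangle)^2}{2d}=\frac{n_ic^4\|\theta-\theta'\|^4}{8d}.
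$$
A completed stage has $n_i\le T$. For large enough $C$, Lemma 4 with $\delta=T^{-2}$ then shows that $\|\hat\theta_{i+1}-\theta\|\le r_i/2$.

Failures contribute $O(1)$ to the expected regret. In their absence, the regret is at most
$$
\sum_i2r_i^2\min\{n_i,T\}=O\Big(\sum_i\min\big\{sd\log(T)/r_i^2,\ Tr_i^2\big\}\Big)=O\big(\sqrt{sdT\log T}\big). \qquad∎
$$

## D Proof of Lemma 3

Let $M=\lfloor e^j\rfloor$, $k_0=\lfloor d/j\rfloor\ge100$ and $\rho=5/\sqrt{k_0}\le1/2$. Take the set $\mathcal A$ of $M$ unit vectors given by Lemma 5 below. It has two properties.

- **(P1)** Every signed sum of $k\le k_0$ distinct elements has norm at most $4\sqrt k$.
- **(P2)** For every unit vector $u$, fewer than $k_0$ elements $x$ satisfy $|\langle x,u\rangle|\ge\rho$.

Set
$$
m=\Big\lfloor\frac{j}{32\lambda}\Big\rfloor,\qquad k=\min\{m,k_0\},\qquad \tau=\frac\rho{\sqrt m},\qquad \alpha=\frac{4\rho}{\sqrt k}.
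$$
Then $\rho^2\le50j/d$ and $m\ge j/(64\lambda)$. Also $\alpha=\max\{4\tau,20/k_0\}$. It follows that
$$
\tau^2\le3200\lambda/d,\qquad \alpha+\tau\le300\sqrt\lambda\,\sigma_j. \tag{12}
$$
By conditioning on its random seed, we may assume that the learner is deterministic. Let $P_\theta$ be the law of its rewards under $\theta$.

*Step 1: a forecasting procedure.* The following procedure knows $\theta$ and exists only in the analysis. It keeps a vector $v$, initially $0$, and a list $\mathcal D$ of *disclosed* actions, initially empty. In round $t\le n+1$, after $x_t$ is chosen and before $y_t$ is drawn, it acts as follows.

1. If $\langle x_t,\theta\rangle\ge1/2$, stop.
2. If $|\langle x_t,\theta\rangle|\ge\alpha$ and $x_t\notin\mathcal D$, add $x_t$ to $\mathcal D$. Store the sign of its overlap, and its mean reward rounded to the nearest point of $f(0)+\mathbb Z/n$. If now $|\mathcal D|=k$, stop.
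3. While $|\langle x_t,\theta-v\rangle|>\tau$, make the *correction* $v\leftarrow v+\tau\operatorname{sign}(\langle x_t,\theta-v\rangle)\,x_t$. Stop as soon as $m$ corrections have been made in total.
4. Issue a forecast $\mu_t$. If $x_t\in\mathcal D$, it is the stored mean reward. Otherwise it is $f$ evaluated at $\langle x_t,v\rangle$ clipped to $[-1,1]$.

It suffices to show that the procedure stops with probability at most $1/4$.

*Step 2: stopping produces a direction close to $\theta$.* For each reason for stopping, we define a unit vector $u$ with $|\langle u,\theta\rangle|\ge\rho$.

- In item 1, take $u=x_t$.
- In item 2, take the normalized sum of the disclosed actions with their stored signs. By (P1), its overlap is at least $k\alpha/(4\sqrt k)=\rho$.
- In item 3, take $u=v/\|v\|$. Each correction decreases $\|\theta-v\|^2$ by at least $\tau^2$, so
$$
\rho^2=m\tau^2\le2\langle v,\theta\rangle-\|v\|^2\le\langle u,\theta\rangle^2 .
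$$

*Step 3: there are few records.* The *record* $h$ of a stopped run consists of the stopping round $t(h)$ and the reason for stopping, the round and sign of each correction in order, and the round and stored data of each disclosure. It contains no action vectors. Since $|f-f(0)|\le1$, the set $\mathcal H$ of possible records satisfies
$$
|\mathcal H|\le3(n+1)\,(2n+3)^m\,\big(2(n+1)(2n+1)+1\big)^k\le(dn)^{4m}\le e^{j/8}.
$$
Given $h$, one can replay its corrections and disclosures on whichever actions the learner plays, resolving any inconsistency by a fixed rule. This defines forecasts $\mu_t^h$ and a final unit vector $u^h$ without reference to $\theta$. Let $Q_h$ be the law of $(y_t)_{t<t(h)}$ when the learner receives $y_t\sim\mathcal N(\mu_t^h,1)$.

Let $E_{\theta,h}$ be the set of reward sequences on which the procedure for $\theta$ stops with record $h$. On this set the replay agrees with the procedure, so $|\langle u^h,\theta\rangle|\ge\rho$. The vector $u^h$ is determined by $h$ and the rewards. Hence (P2) gives
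$$
\sum_{\theta\in\mathcal A}Q_h(E_{\theta,h})\le k_0\qquad\text{for every }h. \tag{13}
$$

*Step 4: the forecasts are accurate.* Let $a_t=f(\langle x_t,\theta\rangle)-\mu_t$ in rounds before the stopping round, and $a_t=0$ from then on. Under $P_\theta$, the value $a_t$ is determined before $\xi_t$ is drawn.

For a disclosed action, $|a_t|\le1/n$. For any other action, $|\langle x_t,\theta\rangle|<\alpha$ and $|\langle x_t,\theta-v\rangle|\le\tau$, so $|a_t|\le\tau g(\alpha+\tau)$. By (5) and (12),
$$
\sum_{t\le n}a_t^2\le1+j/8\le j/4 .
$$
On $E_{\theta,h}$, the log-likelihood ratio of $(y_t)_{t<t(h)}$ under $P_\theta$ against $Q_h$ equals
$$
\Lambda=\sum_{t\le n}\big(a_t\xi_t+a_t^2/2\big).
$$
Chebyshev's inequality for the martingale $\sum_ta_t\xi_t$ gives
$$
P_\theta(\Lambda>j/4)\le\frac{j/4}{(j/8)^2}\le\frac18 .
$$

*Step 5: change of measure.* By (13),
$$
\frac1M\sum_\theta P_\theta(\text{stop},\ \Lambda\le j/4)\le\frac{e^{j/4}}M\sum_{h}\sum_\theta Q_h(E_{\theta,h})\le\frac{e^{3j/8}k_0}M\le2d\,e^{-5j/8}\le\frac18 .
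$$
Adding the bound of Step 4 completes the proof. ∎

### D.1 Proofs of Technical Lemmas

**Lemma 5 (Random code).** *There is a set of $M$ unit vectors satisfying (P1) and (P2).*

*Proof.* Draw $M$ vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. They are distinct except with probability at most $M^22^{-d}=o(1)$.

A fixed signed sum $S$ of $k$ of them has independent sub-Gaussian coordinates with variance proxy $k/d$. Hence $\mathbb E\exp(d\|S\|^2/(4k))\le2^{d/2}$, and
$$
\mathbb P(\|S\|^2>16k)\le2^{d/2}e^{-4d}.
$$
There are at most $2(2M)^{k_0}\le2e^{2d}$ signed sums with $k\le k_0$. So (P1) holds with probability $1-o(1)$.

If (P2) failed, some signed sum of $k_0$ elements would have inner product at least $k_0\rho=5\sqrt{k_0}$ with a unit vector. This contradicts (P1). ∎

## E Proof of Theorem 1

If $K\le B$, then $\mathcal C$ contains $\theta$, and $\log K=O(\log d)$ by (3). Otherwise, Lemma 1 shows that with probability at least $1-\delta/2$, the set $\mathcal C$ contains an action of overlap at least $1-c/16$. Each run of Climb takes $O(B\log^3d)$ rounds and contributes $O(\log d)$ candidates. In both cases Phase I has the stated length.

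An action of overlap at least $1-c/16$ has mean reward at least $f(1)-c/16$. An action of overlap below $7/8$ has mean reward at most $f(1)-c/8$. With probability at least $1-\delta/2$, all averages in line 2 of Algorithm 1 are within $c/40$ of their means, and then $\langle\hat\theta_0,\theta\rangle\ge7/8$.

Every round has regret at most $2$. Taking $\delta=1/T$ and applying Lemma 2 proves the regret bound. ∎

## F Proof of Theorem 2

**Burn-in cost.** We prove the following claim for some $n=\tilde\Omega(\min\{K,B\})$.

> (∗) There is a set of at most $K$ unit vectors such that, for uniform $\theta$ and every learner, with probability at least $3/4$ all of $x_1,\dots,x_{n+1}$ have overlap less than $1/2$.

Treating the learner's output as $x_{n+1}$ then gives $N^*>n$. Let $j^*$ attain the maximum in (1).

*Case $j^*\ge\log^2d$.* Take $j=\lfloor j^*/100\rfloor$, so that $e^j\le K$ and $j\le d/100$. For $n\le B$ we have $\lambda=O(\log d)$ by (3), and hence $j\ge128\lambda$. By (2),
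$$
g(300\sqrt\lambda\,\sigma_j)\le g(\sigma_{j^*})\operatorname{polylog}d .
$$
So (5) holds for some $n=\tilde\Omega(B)$, and Lemma 3 gives (∗).

*Case $j^*<\log^2d$.* Now $B\le d\log^2d/g(d^{-1/2})^2$. Let $M=\min\{K,\lfloor B\rfloor\}\ge d$. By Hoeffding's inequality and a union bound, there are $M$ unit vectors whose pairwise inner products have magnitude at most $\omega=\sqrt{6\log M/d}<1/2$. Choose the largest $n$ with
$$
n+1\le M/8,\qquad n\,\omega^2g(\omega)^2\le1/16 .
$$
By (2), $n=\tilde\Omega(M)$.

Let $E_\theta$ be the event that $\theta\in\{x_1,\dots,x_{n+1}\}$. Its probability under $\theta$ does not change if the mean reward of the action $\theta$ itself is replaced by $f(0)$. Compare this modified environment with the one in which every mean is $f(0)$. Their relative entropy over $n$ rounds is at most $n\omega^2g(\omega)^2/2\le1/32$. By Pinsker's inequality,
$$
\frac1M\sum_\theta P_\theta(E_\theta)\le\frac{n+1}M+\frac18\le\frac14 .
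$$
This proves (∗). Neither case used Assumption 1(b).

**Regret during burn-in.** By Assumption 1(b), an action of overlap below $1/2$ has regret at least $c/2$. So (∗) gives
$$
R_T^*=\tilde\Omega(\min\{T,K,B\}).
$$
We also have $\min\{K,B\}=\tilde\Omega(sd)$. Indeed, $B\ge sd$; and if $K<sd$, then $s=O(\log d)$ while $K\ge d$. This proves the theorem for $T\le sd$. It remains to show that $R_T^*=\tilde\Omega(\sqrt{sdT})$ for $T>sd$.

**Regret after burn-in.** For $\varepsilon\in(0,1/2]$, embed unit vectors of $\mathbb R^{d-1}$ into $\mathbb R^d$ by $x\mapsto(\sqrt{1-\varepsilon},\sqrt\varepsilon\,x)$. On the image, our problem is a ridge bandit in dimension $d-1$ with link $\tilde f(z)=f(1-\varepsilon+\varepsilon z)$. This link satisfies Assumption 1(a) with $g\equiv\varepsilon$. An action whose $(d-1)$-dimensional overlap is below $1/2$ has regret at least $c\varepsilon/2$.

Suppose that $s\ge10^5\log(dT)$. Apply Lemma 3 to $\tilde f$ in dimension $d-1$, with
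$$
n=T,\qquad j=\lfloor s/200\rfloor,\qquad \varepsilon^2=\frac{j(d-1)}{30000\,\lambda T}.
$$
The expected regret is at least $3c\varepsilon T/8=\tilde\Omega(\sqrt{sdT})$.

Otherwise $s=O(\log(dT))$, and the standard multi-armed bandit argument [2] suffices. Use $d-1$ orthonormal vectors and $\varepsilon=\frac14\sqrt{(d-1)/T}$. One action is better than all the others by a gap in $[c\varepsilon,\varepsilon]$. Compare with the environment in which every mean is $f(1-\varepsilon)$. By the inequalities of Pinsker and Jensen, the expected fraction of optimal plays, averaged over $\theta$, is at most
$$
\frac1{d-1}+\sqrt{\frac{T\varepsilon^2}{4(d-1)}}\le\frac14 .
$$
The regret is therefore $\Omega(\sqrt{dT})=\tilde\Omega(\sqrt{sdT})$. ∎

## G Auxiliary Lemmas

**Lemma 6 (Kiefer–Wolfowitz [10]; see [12, Chapter 21]).** *Every non-empty finite set $\mathcal S\subset\mathbb R^d$ carries a distribution $\pi$ such that $\langle x,v\rangle^2\le d\,\mathbb E_{x'\sim\pi}\langle x',v\rangle^2$ for all $x\in\mathcal S$ and $v\in\mathbb R^d$. A distribution with $2d$ in place of $d$ can be computed in time polynomial in $|\mathcal S|$ and $d$.*

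**Lemma 7 (Martingale bounds).** *Fix an interval of rounds and $u>0$. Each of the following holds with probability at least $1-e^{-u}$.*

*(i) If $a_t$ is determined before $\xi_t$ is drawn and $\gamma>0$ is fixed, then $\sum_ta_t\xi_t\le\frac\gamma2\sum_ta_t^2+u/\gamma$.*

*(ii) If $X_t\in[0,4]$ is determined by the end of round $t$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+8u$.*

*Proof.* Apply Markov's inequality to the supermartingales
$$
\exp\Big(\sum_t\big(\gamma a_t\xi_t-\gamma^2a_t^2/2\big)\Big)\qquad\text{and}\qquad\exp\Big(\sum_t\big(\mathbb E_tX_t/8-X_t/4\big)\Big).
$$
The second is a supermartingale because $e^{-x}\le1-x/2$ on $[0,1]$. ∎
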